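\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bp}{\boldsymbol{\psi}}

\title{Spectra of Autoencoder Parameters under Dataset Mixing:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the way in which the singular values of a trained autoencoder depend on its training data. A theorem of Nikitina, Bishuk and Bakhteev states that two linear autoencoders with a whitening penalty acquire the same singular values in the limit when a growing common sample is added to their datasets. We give a short proof from two stationarity equations, Weyl's inequality and the scalar law of large numbers. It covers every global minimizer, needs neither a spectral gap nor a moment condition, and yields the optimal rate $O(1/m)$ in the number $m$ of added rows. The second theorem of the same work, on separating models trained on different distributions, is shown to be false as stated, and a corrected version is proved.
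\end{abstract}

\noindent\textbf{Keywords:} linear autoencoder $\cdot$ singular values $\cdot$ whitening $\cdot$ dataset mixing $\cdot$ embeddings

\section{Introduction}
The weights of a trained network depend on its data, and it is natural to ask which properties of the data can be read from them. Nikitina, Bishuk and Bakhteev~\cite{NBB} propose describing a dataset by the singular values of an autoencoder trained on it. They support the proposal with two theorems. The \emph{mixing theorem} \cite[Theorem~1]{NBB} says that, for linear autoencoders with a whitening penalty, the descriptions of two datasets merge when a third dataset is mixed into both. The \emph{separation theorem} \cite[Theorem~2]{NBB} says that, for general smooth models, different data spectra force different descriptions.

Linear autoencoders have a long history. Bourlard and Kamp~\cite{BK} obtained their optimal weights from the low-rank approximation theorem of Eckart and Young~\cite{EY}. Baldi and Hornik~\cite{BH} classified the critical points starting from the stationarity equations. Kunin et al.~\cite{Kunin} extended the classification to $L_2$ penalties. They also noted that, without a penalty, the two layers are pseudoinverses at critical points, and that a penalty can reduce the freedom in the latent basis to rotations. Whitening encoders are known to be among the minimizers of the reconstruction error; see~\cite{KK} for a recent account. The mixing theorem, however, concerns all minimizers and allows repeated singular values. The classifications in~\cite{BH,Kunin} assume a simple spectrum, and the route through~\cite{EY} needs both that theorem and an analysis of its equality case.

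In this paper we take the mixing theorem as the main result of~\cite{NBB} and prove it without either tool. The stationarity equations and the change of latent basis are borrowed from the works above. The simplification lies in the order of the steps: we show first that the penalty vanishes at every minimizer. The stationarity equations for the encoder $\E$ and decoder $\D$ then reduce to $\D=\Cm\E$ and $\D=\E\D^\top\D$, where $\Cm$ is the data covariance, and both spectra can be read off. No principal subspace has to be identified or perturbed, so repeated singular values need no separate treatment.

Two limits of this work should be stated. First, the arXiv text of~\cite{NBB} omits the proofs, and the Russian journal version was not available to us. Our comparison is therefore with the classical routes just described, and we cannot rule out overlap with the journal proof. Second, we do not prove the separation theorem as stated, because it is false. We give a counterexample, prove a corrected statement, and obtain an exact separation identity for the linear model.

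\section{Problem statement}
A dataset is a matrix $\X\in\mathbb{R}^{N\times d}$ whose rows are the samples. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in nonincreasing order. As in~\cite{NBB}, covariance means the matrix of second moments, $\Cm=\X^\top\X/N$.

Fix a latent dimension $1\le k\le d$. A linear autoencoder is a pair $\E,\D\in\mathbb{R}^{d\times k}$, denoted $\mathbf{W}^{enc},\mathbf{W}^{dec}$ in~\cite{NBB}. Its latent vectors are the rows of $\X\E$, with covariance $\E^\top\Cm\E$. A \emph{trained} autoencoder is any global minimizer of
\begin{equation}\label{eq:loss}
\mathcal{L}(\E,\D)=\|\X-\X\E\D^\top\|_F^2+\gamma\,\|\E^\top\Cm\E-\I\|^2 .
\end{equation}
The weight $\gamma>0$ and the norm in the penalty are arbitrary.

Given $\X_1,\X_2\in\mathbb{R}^{n\times d}$ and $\X_3\in\mathbb{R}^{m\times d}$, the \emph{mixture} $\tilde\X_c$, $c\in\{1,2\}$, is obtained by appending the rows of $\X_3$ to $\X_c$. Thus
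\begin{equation}\label{eq:gram}
\tilde\X_c^\top\tilde\X_c=\X_c^\top\X_c+\X_3^\top\X_3 .
\end{equation}
The mixing theorem assumes that the three datasets have rank $d$. It asserts that, as $m\to\infty$, the differences between corresponding singular values tend to zero for the two mixtures, for the encoders trained on them, and for the decoders. Datasets in \cite[Section~2]{NBB} are samples from fixed distributions, so we take $m\to\infty$ to mean that further independent rows are drawn from a distribution $p_3$. Section~\ref{sec:mix} shows that the assertion fails for arbitrary sequences of matrices.

Besides basic linear algebra and the strong law of large numbers, we use only Weyl's inequalities \cite[Sections~4.3 and~7.3]{HJ}. For symmetric matrices,
\begin{equation}\label{eq:weyl}
\mathbf{A}\succeq\mathbf{A}'\ \Longrightarrow\ \lambda_i(\mathbf{A})\ge\lambda_i(\mathbf{A}'),
\qquad\text{and always}\qquad
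|\lambda_i(\mathbf{A})-\lambda_i(\mathbf{A}')|\le\|\mathbf{A}-\mathbf{A}'\|_{op}.
\end{equation}
The second inequality also holds for singular values of rectangular matrices.

\section{Proposed method}
We begin by computing the spectra of a single trained model.

\begin{lemma}\label{lem}
Let $\X\in\mathbb{R}^{N\times d}$ have rank $d$. Then \eqref{eq:loss} has a minimizer, and every minimizer satisfies
\[
\sigma_i(\D)=\frac{\sigma_i(\X)}{\sqrt N},\qquad
\sigma_{k+1-i}(\E)=\frac{\sqrt N}{\sigma_i(\X)},\qquad 1\le i\le k .
\]
\end{lemma}

\begin{proof}
The matrix $\Cm$ is positive definite, and the reconstruction error divided by $N$ is
\[
R(\E,\D)=\tr\Cm-2\tr(\D^\top\Cm\E)+\tr(\E^\top\Cm\E\,\D^\top\D).
\]

\emph{The penalty vanishes.} Call $\E$ white if $\E^\top\Cm\E=\I$. Every $\E$ can be written as $\E'\mathbf{T}$ with $\E'$ white: take a $\Cm$-orthonormal basis of a $k$-dimensional space containing its columns. The pair $(\E',\D\mathbf{T}^\top)$ has the same reconstruction as $(\E,\D)$ and zero penalty. Hence the minimizers of $\mathcal{L}$ are exactly those unconstrained minimizers of $R$ whose encoder is white. For white $\E$,
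\begin{equation}\label{eq:square}
R=\tr\Cm-\|\Cm\E\|_F^2+\|\D-\Cm\E\|_F^2 .
\end{equation}
White matrices form a compact set, so a minimizer exists.

\emph{Two equations give the spectra.} At a minimizer, \eqref{eq:square} and $0=\nabla_{\E}R=2\Cm(\E\D^\top\D-\D)$ give
\[
\D=\Cm\E,\qquad \D=\E\D^\top\D .
\]
By the first equation $\D$ has rank $k$. Let $\D=\mathbf{U}\mathbf{S}\mathbf{V}^\top$ be its thin singular value decomposition. The second equation gives $\E=\mathbf{U}\mathbf{S}^{-1}\mathbf{V}^\top$, so the singular values of $\E$ are the reciprocals of those of $\D$. The first equation now reads $\Cm\mathbf{U}=\mathbf{U}\mathbf{S}^2$. Thus the numbers $\sigma_i(\D)^2$ are $k$ of the eigenvalues of $\Cm$, counted with multiplicity, and $R=\tr\Cm-\sum_i\sigma_i(\D)^2$.

They must be the $k$ largest, because using $k$ leading orthonormal eigenvectors of $\Cm$ as both encoder and decoder gives $R=\tr\Cm-\sum_{i\le k}\lambda_i(\Cm)$. Finally, $\lambda_i(\Cm)=\sigma_i(\X)^2/N$.
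\end{proof}

The mixing theorem follows, with explicit bounds and with no rank condition on $\X_1$ or $\X_2$.

\begin{theorem}\label{thm:mix}
Fix $\X_1,\X_2\in\mathbb{R}^{n\times d}$, and let $(\E_c,\D_c)$ be any autoencoder trained on $\tilde\X_c$. Put $N=n+m$, $K=\|\X_1^\top\X_1-\X_2^\top\X_2\|_{op}$ and $t=\sigma_d(\X_3)$.
\begin{enumerate}
\item[(a)] If $\X_3$ has rank $d$, then for every index $i$
\[
|\sigma_i(\tilde\X_1)-\sigma_i(\tilde\X_2)|\le\frac{K}{2t},\qquad
|\sigma_i(\D_1)-\sigma_i(\D_2)|\le\frac{K}{2t\sqrt N},\qquad
|\sigma_i(\E_1)-\sigma_i(\E_2)|\le\frac{K\sqrt N}{2t^3}.
\]
\item[(b)] Let $\X_3$ consist of the first $m$ of a sequence of independent samples from $p_3$, and suppose that for some $m$ it has rank $d$ with positive probability. Then, almost surely, it has rank $d$ for all large $m$, and the three differences in (a) are $O(m^{-1/2})$, $O(m^{-1})$ and $O(m^{-1})$, respectively.
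\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $j\le d$ and write $s_c=\sigma_j(\tilde\X_c)$. By \eqref{eq:gram} and \eqref{eq:weyl}, $s_c\ge t$ and $|s_1^2-s_2^2|\le K$. Therefore
\[
|s_1-s_2|=\frac{|s_1^2-s_2^2|}{s_1+s_2}\le\frac{K}{2t},\qquad
\Bigl|\frac1{s_1}-\frac1{s_2}\Bigr|=\frac{|s_1-s_2|}{s_1s_2}\le\frac{K}{2t^3}.
\]
Now apply Lemma~\ref{lem}.

(b) Choose $b$ such that $b$ samples have rank $d$ with positive probability, and cut the sequence into blocks $\mathbf{Y}_1,\mathbf{Y}_2,\dots$ of $b$ rows. Then
\[
t^2=\min_{\|\mathbf{v}\|_2=1}\|\X_3\mathbf{v}\|_2^2\ \ge\sum_{j\le m/b}\min\{1,\sigma_d(\mathbf{Y}_j)^2\}.
\]
The summands are independent, identically distributed and bounded, with positive mean. By the strong law of large numbers, $\liminf t^2/m>0$ almost surely. Substitute this into (a).
\end{proof}

This completes the proof of the mixing theorem. The embedding of \cite[Algorithm~1]{NBB} lists the $r\le k$ leading singular values of each layer and rescales the list to unit length. It behaves in the same way.

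\begin{corollary}
In the setting of Theorem~\ref{thm:mix}(b), the distance between the two normalized embeddings is $O(1/m)$ almost surely.
\end{corollary}

\begin{proof}
Lemma~\ref{lem} gives $\sigma_1(\E_c)\sigma_1(\D_c)\ge1$, so each list has norm at least $1$. On such vectors normalization is the projection onto the unit ball, which does not increase distances.
\end{proof}

\begin{remark}
The proof is unchanged if whitening is imposed as a constraint. If covariances are divided by some $\nu\in[1,N]$ instead of $N$, for example by $N-1$ or by $1$, then Lemma~\ref{lem} and part (a) hold with $\nu$ in place of $N$, and all three differences still tend to zero.
\end{remark}

We turn to the separation theorem. Now $\X_c$ consists of $n$ independent samples from a distribution with covariance $\bS_c$, $c\in\{1,2\}$. The model is arbitrary, with weights $\bp$ in a Euclidean space, population loss $\mathcal{L}(\bp;\bS_c)$ and empirical loss $\mathcal{L}_n(\bp;\widehat\bS_c)$. Let $\mathbf{s}(\bp)$ list the $r$ leading singular values of each layer, let $\widehat\bp_c$ be the weights trained on $\X_c$, and put
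\[
M_n=\|\mathbf{s}(\widehat\bp_1)-\mathbf{s}(\widehat\bp_2)\|_2,\qquad
\Delta_r=\|\sigma_{1:r}(\X_1)-\sigma_{1:r}(\X_2)\|_2 .
\]

\noindent\textbf{Theorem conditions.} The assumptions of~\cite{NBB} are the following.
\begin{enumerate}
\item[(B1)] $\mathcal{L}$ is $C^2$ in $\bp$ and $C^1$ in $\bS$.
\item[(B2)] For $\bS$ near $\bS_c$ there is an isolated minimizer $\bp^*(\bS)$ with Hessian $\succeq\mu\I$, where $\mu>0$.
\item[(B3)] The map $\bS\mapsto\bp^*(\bS)$ is $C^1$ near $\bS_c$.
\item[(B4)] On a fixed neighborhood $\mathcal{V}_c$ of $\bp_c^*=\bp^*(\bS_c)$, the empirical and population losses differ by at most $\eta_n$, and $\eta_n\to0$ in probability.
\item[(B5)] Every sample has norm at most $B$ almost surely.
\item[(B6)] The $r$ leading singular values at $\bp_c^*$ differ from one another and from the rest.
\end{enumerate}
The separation theorem asserts that there are then constants $c_*,C_0>0$ such that, for $0<\delta<1/2$, with probability at least $1-2\delta$,
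\begin{equation}\label{eq:claim}
M_n\ge c_*\Delta_r-C_0\Bigl(\tfrac1n\sqrt{\log(1/\delta)}+\sqrt{\eta_n}+\tau_n\Bigr),
\end{equation}
where $\tau_n$ is the optimization error. It concludes that $M_n$ stays away from zero when $\Delta_r>0$ and $\eta_n,\tau_n\to0$.

There are two obstacles. The quantity $\Delta_r$ typically grows like $\sqrt n$, so it has to be rescaled. More seriously, nothing in (B1)--(B6) makes the optimal singular values depend on $\bS$ at all. Section~\ref{sec:counter} turns this into a counterexample. What decides separation is the population gap
\[
g=\|\mathbf{s}(\bp_1^*)-\mathbf{s}(\bp_2^*)\|_2 .
\]
Since the assumptions are local, we must also say where training ends. By (B1), (B2) and (B4), there is a closed ball $\mathcal{B}_c\subset\mathcal{V}_c$ centered at $\bp_c^*$ on which the Hessian of $\mathcal{L}(\cdot\,;\bS_c)$ is $\succeq\frac{\mu}{2}\I$. We add one condition.
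\begin{enumerate}
\item[(B7)] $\widehat\bp_c$ lies within distance $\tau_n$ of a minimizer $\bar\bp_c$ of the empirical loss on $\mathcal{B}_c$.
\end{enumerate}

\begin{theorem}\label{thm:sep}
Assume (B1), (B2), (B4), (B5) and (B7), and put $\varepsilon_n=2\sqrt r\,\bigl(\sqrt{8\eta_n/\mu}+\tau_n\bigr)$. Then, almost surely,
\[
|M_n-g|\le\varepsilon_n,\qquad M_n\ge\frac{g}{2B}\cdot\frac{\Delta_r}{\sqrt n}-\varepsilon_n .
\]
In particular, when $\tau_n\to0$, the quantity $M_n$ exceeds some positive constant with probability tending to $1$ if and only if $g>0$.
\end{theorem}

\begin{proof}
We use the standard consistency argument for minimizers of an empirical loss \cite[Chapter~5]{vdV}. The empirical loss at $\bar\bp_c$ is at most its value at $\bp_c^*$. Taylor's formula and (B4) therefore give
\[
\tfrac{\mu}{4}\|\bar\bp_c-\bp_c^*\|_2^2\le\mathcal{L}(\bar\bp_c;\bS_c)-\mathcal{L}(\bp_c^*;\bS_c)\le2\eta_n .
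\]
Hence $\|\widehat\bp_c-\bp_c^*\|_2\le\sqrt{8\eta_n/\mu}+\tau_n$. By Weyl's inequality $\mathbf{s}$ is $\sqrt r$-Lipschitz, which proves the first bound. The second follows from it, since $\Delta_r\le\|\X_1\|_F+\|\X_2\|_F\le2B\sqrt n$.
\end{proof}

Theorem~\ref{thm:sep} leaves the condition $g>0$ to be checked for each model. For the model \eqref{eq:loss}, Lemma~\ref{lem} gives separation immediately, without (B1)--(B7).

\begin{corollary}
Let $\X_1,\X_2\in\mathbb{R}^{n\times d}$ have rank $d$, let $(\E_c,\D_c)$ minimize \eqref{eq:loss} on $\X_c$, and let $r\le k$. Then
\[
M_n\ge\|\sigma_{1:r}(\D_1)-\sigma_{1:r}(\D_2)\|_2=\Delta_r/\sqrt n .
\]
\end{corollary}

\section{Computed examples}
The following exact calculations show the limits of the two theorems. The proofs above do not depend on them.

\subsection{Mixing a third dataset}\label{sec:mix}
Take $n=d=k=1$, $\X_1=(1)$, $\X_2=(2)$ and $\X_3=(x_1,\dots,x_m)^\top$. Then $K=3$ and $t^2=\sum_jx_j^2$. By Lemma~\ref{lem}, as $t\to\infty$,
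\[
|\sigma_1(\E_1)-\sigma_1(\E_2)|=\sqrt N\Bigl(\frac1{\sqrt{t^2+1}}-\frac1{\sqrt{t^2+4}}\Bigr)\sim\frac{K\sqrt N}{2t^3}.
\]
For independent signs $x_j=\pm1$ this is asymptotic to $3/(2m)$. For the deterministic rows $x_j=j^{-1/3}$ we have $t^2\sim3m^{1/3}$, and the difference tends to $1/(2\sqrt3)$, although every dataset has full rank.

Next take $\X_1=\diag(\sqrt2,1)$, $\X_2=\diag(1,\sqrt2)$ and $\X_3=\I$. The two mixtures have equal spectra. After the row $(1,0)$ is added to $\X_3$, their squared singular values are $(4,2)$ and $(3,3)$, so the spectra of the models move apart.

\paragraph{Conclusion} The encoder bound and the rate $1/m$ are sharp. Full rank alone, without sampling or a growth condition on $t$, does not give convergence. The decrease described in~\cite{NBB} holds in the sense of the limit displayed there and need not be monotone.

\subsection{Two classes with identical embeddings}\label{sec:counter}
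Take $d=2$, $r=1$ and the classical one-neuron autoencoder with tied weights, $\mathbf{x}\mapsto\w\w^\top\mathbf{x}$~\cite{Xu}. Its mean squared error is
\[
\mathcal{L}(\w;\bS)=\tr\bS-(2-\|\w\|_2^2)\,\w^\top\bS\w ,
\]
and its empirical loss is $\mathcal{L}(\w;\widehat\bS)$. Write $\w=a\mathbf{u}$ with $\|\mathbf{u}\|_2=1$. Since $a^2(2-a^2)\le1$, with equality only for $a^2=1$, the minimizers for any nonzero covariance are exactly its leading unit eigenvectors.

Let class $c\in\{1,2\}$ be uniform on the four points $(\pm2c,\pm c)$, so that $\bS_c=c^2\diag(4,1)$. The loss is a polynomial, which gives (B1). In an eigenbasis of $\bS$, the Hessian at a minimizer is $\diag\bigl(8\lambda_1,\,2(\lambda_1-\lambda_2)\bigr)$. It is uniformly positive definite for $\bS$ near $\bS_c$, which gives (B2), and (B3) follows from the implicit function theorem. The loss is linear in $\bS$, so on a bounded neighborhood (B4) holds with $\eta_n$ a constant multiple of $\max_c\|\widehat\bS_c-\bS_c\|_{op}$. The data are bounded, and each layer has exactly one nonzero singular value, so (B5) and (B6) hold.

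Train both models exactly, so that $\tau_n=0$. Both weight vectors have length $1$. Thus $M_n=0$ for every $n$, whether or not the embeddings are normalized. On the other hand, almost surely,
\[
\Delta_1/\sqrt n=\bigl|\lambda_1(\widehat\bS_1)^{1/2}-\lambda_1(\widehat\bS_2)^{1/2}\bigr|\longrightarrow|2-4|=2 .
\]
For $\delta=1/4$ and any $c_*,C_0>0$, the probability of \eqref{eq:claim} therefore tends to $0$, whereas it is claimed to be at least $1/2$.

\paragraph{Conclusion} Conditions (B1)--(B6) imply neither \eqref{eq:claim} nor its version with $\Delta_r/\sqrt n$. Allowing the constants to depend on $n$ would not restore the asserted separation, since $M_n$ is identically zero.

\section{Conclusion}
The mixing theorem rests on two facts. The singular values of a trained whitening autoencoder are the leading singular values of the normalized data and their reciprocals. Mixing leaves the difference of the two Gram matrices fixed while their eigenvalues grow at least linearly. The first fact also shows that this model separates datasets with different leading spectra.

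For general models, smoothness and local convexity make the embedding stable but do not make it informative. It remains to determine which nonlinear autoencoders have a positive population gap $g$ whenever the data spectra differ.

\end{document}
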